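\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bbm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eee}{\mathrm{e}}

\begin{document}

\title[Ensemble equivalence after projection]{Sparse random graphs with given degrees\\ and ensemble equivalence after projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the uniform simple graph on $n$ vertices with given degrees (hard constraints) with the corresponding Chung--Lu graph (soft constraints). We assume that the smallest degree diverges and that the square of the largest degree is negligible compared to the sum of the degrees. The degrees need not be comparable. We show that, for convex observables, the centred adjacency matrix under hard constraints lies between $1-o(1)$ and $1+o(1)$ times an explicit linear projection of the centred adjacency matrix under soft constraints. The upper bound holds for all convex functions. The lower bound holds for Lipschitz convex functions, with a small additive error. When the smallest degree is much larger than $\log n$, every seminorm has asymptotically the same moments for the two matrices, and for regular graphs this condition is necessary. In this sense the breaking of ensemble equivalence is accounted for by the part that the projection removes, which has rank at most two apart from its diagonal.
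\end{abstract}

\maketitle

\section{Introduction and main results}

\paragraph{\bf Motivation.}
A degree sequence can be imposed on a random graph exactly (the micro-canonical ensemble) or on average (the canonical ensemble). The second choice gives independent edges and is much easier to analyse. However, the two are not equivalent: their relative entropy per vertex does not vanish \cite{SMHG}. Dionigi, Garlaschelli, Hazra and den Hollander \cite{DGHH}, building on \cite{DGHHM,DGHM}, showed that the spectrum detects this. For comparable degrees that diverge more slowly than $\sqrt n$, hard constraints lower the expected largest eigenvalue by $1+o(1)$, whatever the degree profile. Such a rigid answer suggests a general rule that produces micro-canonical expectations from the canonical ensemble, for a whole class of observables at once.

The known comparisons between the ensembles work on a coarser scale. The two graphs are close in the cut norm \cite{CDS,Meh}, and their empirical spectral distributions can be matched by a coupling \cite{DLZ}. Monotone properties are transferred by the sandwich theorems initiated by Kim and Vu \cite{KV}; see \cite{GIM}, and \cite{BIM} for regular graphs of degree $d\gg\log n$. A sandwich leaves a subgraph of degree $o(d)$ uncontrolled. Such a subgraph may have operator norm far above $\sqrt d$, which is the size of the entire centred adjacency matrix. On that scale, observables have usually been treated one at a time, as in \cite{BFSU,CGJ} for the second eigenvalue and in \cite{DMS} for extremal cuts.

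We prove a rule for convex observables of the centred adjacency matrix in the sparse regime: take the canonical matrix and remove its degree fluctuations by a linear projection.

\medskip
\paragraph{\bf Main theorem.}
Let $\vec d=(d_i)_{i\in[n]}$ be the degree sequence of a simple graph without isolated vertices. Put
\[
m_0=\min_i d_i,\qquad m_\infty=\max_i d_i,\qquad m_k=\sum_i d_i^k\quad(k\ge1),\qquad \rho=\frac{m_\infty^2}{m_1}.
\]

\begin{assumption}\label{ass}
{\rm As $n\to\infty$:\\
(D1) {\bf Large degrees:} $m_0\to\infty$.\\
(D2) {\bf Sparsity:} $\rho\to0$.}\hfill$\spadesuit$
\end{assumption}

\noindent
The ratio $m_\infty/m_0$ may diverge. For $d$-regular graphs the assumption reads $1\ll d\ll n$.

Let $\cE$ be the set of pairs of distinct vertices. We identify a graph with its indicator vector in $\R^\cE$, and a vector in $\R^\cE$ with a symmetric matrix with zero diagonal. Let $A$ be a uniform simple graph with degrees $\vec d$. Let $A^*$ be the Chung--Lu graph, whose edges are present independently with probabilities $p_{ij}=d_id_j/m_1\le\rho$. Put
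\[
H=A-\Exp A,\qquad H^*=A^*-p.
\]
The rows of $H$ sum to zero. Let $\Pi$ be the orthogonal projection onto the vectors with this property, for the inner product $\sum_e X_eY_e/p_e$. Thus
\begin{equation}\label{eq:Pi}
(\Pi X)_{ij}=X_{ij}-p_{ij}(u_i+u_j),
\end{equation}
with $u\in\R^n$ chosen to make the row sums vanish. We call $\Phi\colon\R^\cE\to\R$ \emph{$L$-Lipschitz} when $|\Phi(X)-\Phi(Y)|\le L\|X-Y\|_1$, where $\|X\|_1=\sum_e|X_e|$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are $\varepsilon_n\to0$ such that, for $n$ large and every convex $L$-Lipschitz $\Phi$,
\begin{equation}\label{eq:main}
\Exp\,\Phi\big((1-\varepsilon_n)\Pi H^*\big)-Lm_1\eee^{-\sqrt{m_0}}\le\Exp\,\Phi(H)\le\Exp\,\Phi\big((1+\varepsilon_n)\Pi H^*\big).
\end{equation}
If moreover $m_0\gg\log n$, then for each fixed $\ell\ge1$, uniformly over all seminorms on $\R^\cE$,
\begin{equation}\label{eq:norms}
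\Exp\|H\|^\ell=(1+o(1))\,\Exp\|\Pi H^*\|^\ell.
\end{equation}
\end{theorem}

This follows from a statement for finite $n$. Write $X\preceq Y$ (convex order) when $\Exp\,\Phi(X)\le\Exp\,\Phi(Y)$ for all convex $\Phi$.

\begin{theorem}\label{thm:finite}
There are absolute constants $c,C>0$ such that the following hold whenever $\rho\le c$.
\begin{itemize}
\item[(a)] $H\preceq\kappa H^*$ and $H\preceq\kappa\,\Pi H^*$, where $\kappa=1+C(m_0^{-1/2}+\rho^c)$.
\item[(b)] If $C\rho^{1/4}\le\varepsilon\le1$ and $\Phi$ is convex and $L$-Lipschitz, then
\[
\Exp\,\Phi\big((1-\varepsilon)\Pi H^*\big)\le\Exp\,\Phi(H)+CLm_1\,\varepsilon^{-C}\eee^{-c\varepsilon^6m_0}.
\]
\end{itemize}
\end{theorem}

Part (a) is an analogue, for $n$ constraints instead of one, of Hoeffding's comparison between sampling without and with replacement \cite{Hoe}. It has no additive error, so it transfers exponential moments. For example, if $\max_e|a_e|\le1$ and $\sigma^2=\sum_ep_ea_e^2$, then
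\[
\Pro(\langle a,H\rangle\ge\kappa t)\le\exp\big(t-(\sigma^2+t)\log(1+t/\sigma^2)\big),\qquad t\ge0.
\]
The corresponding bound for regular graphs in \cite[Proposition 2.3]{CGJ} also covers dense graphs, but it has a shifted centre and loses a constant factor in the exponent.

Neither the term $m_0^{-1/2}$ in $\kappa$ nor the condition $m_0\gg\log n$ can be improved.

\begin{proposition}\label{prop:sharp}
Let all degrees be equal to $d\le cn$, with $c>0$ a small absolute constant.
\begin{itemize}
\item[(a)] If $\kappa>0$ and either $H\preceq\kappa H^*$ or $H\preceq\kappa\,\Pi H^*$, then $\kappa\ge1+cd^{-1/2}$.
\item[(b)] If $d=O(\log n)$, then \eqref{eq:norms} fails for $\|X\|=\max_i\sum_j|X_{ij}|$.
\end{itemize}
\end{proposition}

\noindent
We do not claim that the term $\rho^c$ is needed, and we do not treat sequences with $\rho>c$.

\medskip
\paragraph{\bf Breaking of ensemble equivalence.}
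The matrix $H^*-\Pi H^*$ is determined by the degrees of $A^*$ and, apart from its diagonal, has rank at most two. Theorem~\ref{thm:main} attributes the difference between the ensembles to this matrix. Under Assumption~\ref{ass} with $m_0\gg\log n$, a seminorm has asymptotically the same mean for $H$ and $H^*$ if and only if $\Exp\|\Pi H^*\|\sim\Exp\|H^*\|$, and this criterion involves independent variables only. In the same regime, the choice $\|X\|=|\langle a,X\rangle|$ gives
\begin{equation}\label{eq:var}
\mathrm{Var}\,\langle a,A\rangle=(1+o(1))\min_{u\in\R^n}\sum_{i<j}p_{ij}(a_{ij}-u_i-u_j)^2,
\end{equation}
uniformly in $a\in\R^\cE$. This is a version, with $n$ conserved quantities, of the fluctuation formula of Lebowitz, Percus and Verlet \cite{LPV}.

When the degrees diverge slowly, \eqref{eq:main} still covers optimisation problems $\Phi(X)=\max_{a\in\mathcal A}\langle a,X\rangle$ with $\mathcal A\subset[-1,1]^\cE$ finite, such as centred cuts and bisections. It gives $\Exp\,\Phi(H)\sim\Exp\,\Phi(\Pi H^*)$ whenever the right-hand side is at least $m_1m_0^{-O(1)}$.

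The unit shift in \cite{DGHH} is the effect of $\Pi$ on second-order perturbation theory. As an illustration, we derive it in a setting that allows $m_0\ll m_\infty$. Write $\lambda_1$ for the largest eigenvalue.

\begin{corollary}\label{cor:shift}
If $m_0\gg\log n$, $m_\infty^3\ll m_1$ and $m_\infty=O(m_2/m_1)$, then
\[
\Exp\lambda_1(A)=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}-1+o(1)=\Exp\lambda_1(A^*)-1+o(1).
\]
\end{corollary}

\paragraph{\bf Outline.}
In Section~\ref{sec:expose} we expose the edges of $A$ in random order, as in \cite{KV,GIM}, and estimate how one exposed edge changes the probability of another. In Section~\ref{sec:convex} we show that martingales driven by these small changes are dominated by multiples of $H^*$ in the convex order. In Section~\ref{sec:proof} we prove the results above. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

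\section{Exposing a simple graph with a given degree sequence}\label{sec:expose}

\paragraph{\bf Partial graphs.}
Call $F$ \emph{partial} if it is contained in a graph with degrees $\vec d$. Put $r_v=d_v-\deg_F(v)$ and $R=\sum_vr_v=m_1-2|F|$. A pair $e=ij$ is \emph{admissible} for $F$ if $e\notin F$ and $r_i,r_j\ge1$. Let
\[
q_e(F)=\Pro(e\in A\setminus F\mid F\subset A),\qquad \pi_e(F)=2q_e(F)/R.
\]
These vanish unless $e$ is admissible, and $\sum_{e\ni v}q_e=r_v$, $\sum_e\pi_e=1$. For admissible $e=ij$, define $\xi_e(F)$ by
\[
q_e=\frac{r_ir_j}{R}\,\xi_e.
\]
Write $\nabla_eh(F)=h(F+e)-h(F)$. Let $N_F(e)$ be the set of vertices joined in $F$ to an endpoint of $e$, and write $e\sim_Ff$ when $f$ meets $N_F(e)$. This relation is symmetric.

The first bound below is a standard switching estimate (cf.\ \cite{McK}). The second is proved by a contraction argument in the spirit of \cite{LW}.

\begin{lemma}\label{lem:switch}
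There is an absolute constant $C_0$ with the following property. If $F$ is partial, $R\ge C_0m_\infty^2$ and $e$ is admissible, then
\begin{equation}\label{eq:xi}
|\xi_e(F)-1|\le Cm_\infty^2/R\le\tfrac12.
\end{equation}
In particular, $F+e$ is partial. If $f$ is admissible for $F$ and $e$ is admissible for $F+f$, then
\begin{equation}\label{eq:dxi}
|\nabla_f\xi_e(F)|\le\frac CR\Big(m_\infty\one\{e\cap f\neq\emptyset\}+\one\{e\sim_Ff\}+\frac{m_\infty^2}{R}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $e=ij$ and $\varrho=m_\infty^2/R$, which we take smaller than a suitable absolute constant. Condition on $F\subset A$ and put $G=A-F$, with $G_{vv}=0$.

\medskip\noindent{\bf 1.}
Call $(k,l)\in[n]^2$ \emph{free} if $i,j,k,l$ are distinct and $ik,jl,kl\notin F$, and \emph{blocked} otherwise. For a free pair, exchanging $ij,kl$ with $ik,jl$ gives
\begin{equation}\label{eq:sw}
\Exp[G_{ij}G_{kl}(1-G_{ik})(1-G_{jl})]=\Exp[G_{ik}G_{jl}(1-G_{ij})(1-G_{kl})].
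\end{equation}
Sum over the free pairs. If $ij\in G$, then each of the $R$ oriented edges $(k,l)$ of $G$ contributes on the left, unless $k$ is within distance one of $i$ in $A$ or $l$ is within distance one of $j$. Hence $(R-4m_\infty^2)q_e\le r_ir_j$, and so $\xi_e\le2$.

\medskip\noindent{\bf 2.}
We have $\sum_{k,l}G_{kl}=R$ and $\sum_{k,l}G_{ik}G_{jl}=r_ir_j$, and the quartic terms in \eqref{eq:sw} cancel. Therefore
\begin{align*}
Rq_e-r_ir_j={}&\sum_{\text{blocked}}\Exp[G_{ij}G_{kl}-G_{ik}G_{jl}]\\
&+\sum_{\text{free}}\Exp[G_{ij}G_{kl}(G_{ik}+G_{jl})-G_{ik}G_{jl}(G_{ij}+G_{kl})].
\end{align*}
Index the monomials by $\alpha$, six for each $(k,l)$. Let $S=\{x_1,\dots,x_{|S|}\}$ be the set of pairs in the monomial $\alpha$, so that $|S|\le3$. Conditioning on these pairs one after another gives
\begin{equation}\label{eq:exp}
\xi_e=1+\sum_\alpha c_\alpha\Xi_\alpha,
\end{equation}
where
\[
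c_\alpha=\pm\frac{\prod_v(r_v)_{\deg_S(v)}}{r_ir_j\,R(R-2)\cdots(R-2|S|+2)},\qquad
\Xi_\alpha=\prod_{a\le|S|}\xi_{x_a}(F+x_1+\dots+x_{a-1}).
\]
Here $(r)_a$ is the falling factorial. We set $c_\alpha=0$ if the monomial does not occur for $F$, or contains a loop or an edge of $F$. A product is read as zero as soon as one factor vanishes. By Step 1, $0\le\Xi_\alpha\le8$.

If $\{k,l\}=e$, then $|c_\alpha|\le1/R$. For the other blocked pairs $|c_\alpha|\le Cr_kr_l/R^2$, and for the free pairs $|c_\alpha|\le C\varrho\,r_kr_l/R^2$. In a blocked pair, either $k$ or $l$ lies in $e\cup N_F(e)$, or $k$ and $l$ are equal or adjacent in $F$. A set of $O(m_\infty)$ vertices has $\sum r_v=O(m_\infty^2)$. Consequently, for $v\notin e$,
\begin{equation}\label{eq:csum}
\sum_\alpha|c_\alpha|\le C\varrho,\qquad
\sum_{\alpha\colon v\in\{k,l\}}|c_\alpha|\le C\frac{r_v}R\big(\one\{v\in N_F(e)\}+\varrho\big).
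\end{equation}
The first bound proves \eqref{eq:xi}.

\medskip\noindent{\bf 3.}
We show that $\sum_\alpha|\nabla_fc_\alpha|$ is bounded by the right-hand side of \eqref{eq:dxi}. Adding $f$ affects the coefficients in four ways.
\begin{itemize}
\item[--] $R$ decreases by $2$. The relative change is $O(1/R)$, which contributes $O(\varrho/R)$.
\item[--] $r_v$ decreases by $1$ for $v\in f\setminus e$. The relative change is at most $2/r_v$ and occurs only when $v\in\{k,l\}$. By \eqref{eq:csum} this contributes $O((\one\{e\sim_Ff\}+\varrho)/R)$.
\item[--] $r_v$ decreases by $1$ for $v\in f\cap e$. After cancelling $r_ir_j$, the numerator of $c_\alpha$ has at most one factor depending on $r_v$, namely $r_v-1$. For a blocked pair this requires $v\in\{k,l\}$, and these terms contribute $O(1/R)$. The free pairs contribute $O(\sum_{k,l}r_kr_lm_\infty/R^3)=O(m_\infty/R)$.
\item[--] A monomial appears or disappears because $f\in\{ik,jl,kl\}$. The cases $f=ik$ and $f=jl$ require $e\cap f\ne\emptyset$ and contribute $O(m_\infty/R)$, by \eqref{eq:csum} for $F$ and for $F+f$. The case $f=kl$ contributes $O(m_\infty^2/R^2)$.
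\end{itemize}

\medskip\noindent{\bf 4.}
Put $b(e,f)=1+m_\infty\one\{e\cap f\ne\emptyset\}$. Fix $R_0\ge C_0m_\infty^2$. For $R_0/2\le t\le R_0$, let $\Lambda(t)$ be the maximum of $R\,|\nabla_f\xi_e(F)|/b(e,f)$ over all partial $F$ with $t\le R\le R_0$ and all $e,f$ as in the statement. Step 1 gives $\Lambda(t)\le2R_0$.

We have $|\nabla_f(c_\alpha\Xi_\alpha)|\le8|\nabla_fc_\alpha|+|c_\alpha||\nabla_f\Xi_\alpha|$, where the last term is needed only when $c_\alpha(F)c_\alpha(F+f)\ne0$. In that case, for $R_0/2+4\le R\le R_0$,
\[
|\nabla_f\Xi_\alpha|\le\frac{C\Lambda(R-4)}R\big(1+m_\infty\one\{f\cap\{i,j,k,l\}\ne\emptyset\}\big).
\]
Summing over these $\alpha$ and using \eqref{eq:csum}, we get
\begin{equation}\label{eq:contr}
\sum_\alpha|c_\alpha||\nabla_f\Xi_\alpha|\le C\varrho\,\Lambda(R-4)\,\frac{b(e,f)}R.
\end{equation}
Together with \eqref{eq:exp} and Step 3, this yields $\Lambda(t)\le C+\frac12\Lambda(t-4)$ when $C_0$ is large. Iterating $\lfloor R_0/8\rfloor$ times gives $\Lambda(R_0)\le 2C+2R_02^{-\lfloor R_0/8\rfloor}$, which is bounded by an absolute constant. The same holds for $\Lambda(R_0-4)$, with one iteration fewer. Inserting this into \eqref{eq:contr} with $R=R_0$, and using Step 3 once more, we obtain \eqref{eq:dxi}.
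\end{proof}

Since $m_\infty/R\le1/r_v$, the lemma implies that, for distinct admissible $e,f$,
\begin{equation}\label{eq:dq}
\frac{|\nabla_eq_f|}{q_f}+\frac{|\nabla_e\pi_f|}{\pi_f}\le C\Big(\sum_{v\in e\cap f}\frac1{r_v}+\frac1R\Big).
\end{equation}
(If $f$ is not admissible for $F+e$, then $r_v=1$ at the common vertex and the bound is trivial.)

\medskip
\paragraph{\bf Exposure process.}
Fix $\delta$ with $\rho^{1/4}\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Put $m=m_1/2$ and $T=\lfloor(1-\delta)m\rfloor$, and note that $m_1\ge\delta^{-4}$. If $|F|\le T$, then $R\ge\delta m_1$ and $m_\infty^2/R\le\rho/\delta\le\delta^3$, so Lemma~\ref{lem:switch} applies.

List the edges of $A$ in uniformly random order $e_1,\dots,e_m$, and let $F_s=\{e_1,\dots,e_s\}$. Given $e_1,\dots,e_s$, the graph $A$ is uniform among those with degrees $\vec d$ that contain $F_s$. Hence $e_{s+1}$ has conditional law $\pi(F_s)$.

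Let $(K_t)$ be an independent Poisson process of rate $m$, and put $F(t)=F_{K_t\wedge T}$ for $t\in[0,1]$. While $|F|<T$, this Markov process adds an admissible $e=ij$ at rate
\begin{equation}\label{eq:rate}
\nu_e(F)=m\pi_e=p_e\,\hat r_i\hat r_j\,\xi_e,\qquad\text{where}\quad \hat r_v=\frac{r_vm_1}{d_vR}\le\frac1\delta.
\end{equation}
All other rates $\nu_e(F)$ are zero. The processes
\[
M_e(t)=\one\{e\in F(t)\}-\int_0^t\nu_e(F(s))\,ds
\]
are martingales, and no two of them jump together.

We measure the effect of $e$ on $f$ by the weight
\[
w_F(e,f)=\one\{e=f\}+\sum_{v\in e\cap f}\frac1{d_v}+\frac{\one\{e\sim_Ff\}}{m_\infty^2}+\frac1{m_1},
\]
which is symmetric in $e,f$ and increasing in $F$. Let $z$ be any graph with $\deg_z(v)\le10d_v$ for all $v$. From $|N_F(f)|\le2m_\infty$ and $\sum_{e\ni v}\pi_e=2r_v/R$ we get
\begin{equation}\label{eq:wsum}
\sum_{e\in z}w_F(e,f)\le C,\qquad\sum_e\pi_e(F)\,w_F(e,f)\le\frac CR.
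\end{equation}

\section{Bounds in the convex order}\label{sec:convex}

The order $\preceq$ is transitive and is preserved by linear maps, and $\Exp[X\mid\cG]\preceq X$. If $Y$ is centred, then $aY\preceq bY$ for $0\le a\le b$. Finally, by convexity, for $a_1,a_2>0$ and any joint law of $X_1,X_2$,
\begin{equation}\label{eq:tri}
X_1\preceq a_1Y,\quad X_2\preceq a_2Y\quad\Longrightarrow\quad X_1+X_2\preceq(a_1+a_2)Y.
\end{equation}

\subsection{Two criteria}

\begin{lemma}\label{lem:round}
Let $(Y_e(t))_{t\in[0,1]}$, $e\in\cE$, be bounded martingales of finite variation in a common filtration, starting at $0$, no two of which jump together. If $p_e+Y_e(1)\in[0,1]$ for all $e$, then $Y(1)\preceq H^*$.
\end{lemma}

\begin{proof}
Given $Y(1)$, draw independent Bernoulli variables $B_e$ with means $p_e+Y_e(1)$. By integration by parts, $\prod_{e\in S}(p_e+Y_e(t))$ is a martingale for each $S\subset\cE$. Hence $\Exp\prod_{e\in S}B_e=\prod_{e\in S}p_e$, so $B$ has the law of $A^*$. Moreover, $\Exp[B-p\mid Y(1)]=Y(1)$.
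\end{proof}

Call a random vector $Y$ \emph{$\eta$-subgaussian} if $\Exp\,\eee^{\langle\theta,Y\rangle}\le\eee^{\eta^2\|\theta\|_2^2/2}$ for all $\theta$. Let $Z$ be a graph with independent edges of probabilities $2p_e$, independent of everything else.

\begin{lemma}\label{lem:mix}
For each graph $z$, let $Y^z$ be an $\eta$-subgaussian vector supported on $z$, with all coordinates in $[-\eta,\eta]$. Then
\[
\sum_z\Pro(Z=z)\,Y^z\preceq C\eta H^*.
\]
\end{lemma}

The proof uses two published theorems. Let $\mathbf s$ be a vector of independent uniform signs and $\mathbf g$ a standard Gaussian vector. By Bednorz and Lata{\l}a \cite{BL}, every finite set $\cT$ of vectors is contained in a sum $\cT_1+\cT_2$ with
\[
\sup_{t\in\cT_1}\|t\|_1+\Exp\sup_{t\in\cT_2}\langle t,\mathbf g\rangle\le C\,\Exp\max_{t\in\cT}\langle t,\mathbf s\rangle.
\]
By Talagrand \cite{Tal}, $\Exp\sup_{\cT_2}\langle t,Y\rangle\le C\,\Exp\sup_{\cT_2}\langle t,\mathbf g\rangle$ for every $1$-subgaussian $Y$. Step 1 below follows the tensorisation argument of Liu \cite{Liu} and van Handel \cite{vH}; see also \cite{Rad} for the convex order of Rademacher series.

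\begin{proof}
{\bf 1.} Let $Y$ be $1$-subgaussian with coordinates in $[-1,1]$. The two theorems give $\Exp\max_\cT\langle t,Y\rangle\le C\,\Exp\max_\cT\langle t,\mathbf s\rangle$, with $C$ independent of the dimension. We deduce that $Y\preceq C\mathbf s$.

It suffices to test a finite maximum $\Phi(X)=\max_j(\langle t_j,X\rangle+b_j)$. Let $\bar b$ be the mean of $b_j$ at the first index that attains $\Phi(Y)$, and fix $\gamma>0$. Let $\cT^N$ be the set of concatenations $(t_{j_1},\dots,t_{j_N})$ with $\sum_ab_{j_a}\ge N(\bar b-\gamma)$. The concatenation $Y^N$ of $N$ independent copies of $Y$ satisfies the same hypotheses as $Y$. By the law of large numbers, its maximising indices give an element of $\cT^N$ with probability tending to $1$. Hence
\begin{align*}
\Exp\,\Phi(Y)-\bar b&\le\liminf_{N\to\infty}\frac1N\Exp\max_{\cT^N}\langle t,Y^N\rangle\\
&\le\liminf_{N\to\infty}\frac1N\Exp\max_{\cT^N}\langle t,C\mathbf s^N\rangle\le\Exp\,\Phi(C\mathbf s)-\bar b+\gamma.
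\end{align*}
Now let $\gamma\downarrow0$.

\medskip\noindent{\bf 2.}
Applying Step 1 conditionally on $Z$, we get
\[
Y^Z+C\eta(Z-2p)\preceq C\eta\,\big(Z_e(1+\mathbf s_e)-2p_e\big)_{e\in\cE}.
\]
The right-hand side has the law of $2C\eta H^*$. Averaging the left-hand side over $Z$ gives the claim.
\end{proof}

For a graph $z$, let $z^\circ$ consist of the edges of $z$ both of whose endpoints $v$ have $\deg_z(v)\le10d_v$. Given $f\in Z$, each endpoint of $f$ violates this with probability at most $1/5$, by Markov's inequality. Therefore
\begin{equation}\label{eq:pcirc}
p_f\le p_f^\circ:=\Pro(f\in Z^\circ)\le2p_f.
\end{equation}

\subsection{Estimate for martingales}

We call $Y$ an \emph{exposure martingale} with coefficients $a(e,f)$ if these are predictable and
\[
Y_f=\sum_e\int_0^1a(e,f)\,dM_e\qquad\text{or}\qquad Y_f=\sum_{s<T}a(e_{s+1},f).
\]
In the second case we require $\sum_e\pi_e(F_s)a(e,f)=0$ at every step. The time dependence of $a$ is suppressed. In bounds on $a(e,f)$, the graph $F$ is the one exposed so far and $e$ is admissible for $F$.

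\begin{lemma}\label{lem:mart}
Let $Y$ be an exposure martingale.
\begin{itemize}
\item[(a)] If $|a(e,f)|\le w_F(e,f)$, then $|Y_f|\le C/\delta$ for all $f$. If also $\sum_f|a(e,f)|\le S$, then $Y$ is $C\sqrt{S/\delta}$-subgaussian.
\item[(b)] If $|a(e,f)|\le p_fw_F(e,f)$, then $Y\preceq C\delta^{-1}H^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:wsum}, on every path the sum of $w_F(e,f)$ over the exposed edges $e$ is at most $C$, and its compensator is at most $Cm/(\delta m_1)$. This bounds $|Y_f|$. By Cauchy--Schwarz, the jump of $U=\langle\theta,Y\rangle$ caused by $e$ has square at most $S\sum_f\theta_f^2w_F(e,f)$. The optional and predictable quadratic variations therefore satisfy $[U]+\langle U\rangle\le CS\|\theta\|_2^2/\delta$. Since $\eee^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the process $\exp(U-\frac12[U]-\frac12\langle U\rangle)$ is a supermartingale, as in \cite{BT}. The claim follows.

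(b) Put $Y^z_f=\one\{f\in z^\circ\}Y_f/p_f^\circ$. By \eqref{eq:pcirc} and \eqref{eq:wsum}, part (a) applies to $Y^z$ with $S=C$. Since $\sum_z\Pro(Z=z)Y^z=Y$, Lemma~\ref{lem:mix} completes the proof.
\end{proof}

\subsection{Estimate for functions of the exposed graph}

\begin{lemma}\label{lem:lip}
Let $g$ map the partial graphs with at most $T$ edges to $\R^\cE$. Suppose that $|\nabla_eg_f(F)|\le p_fw_F(e,f)$ whenever $|F|<T$ and $e$ is admissible. Then
\[
g(F_s)-\Exp\,g(F_s)\preceq C\delta^{-C}H^*,\qquad s\le T.
\]
\end{lemma}

\begin{proof}
Fix $f$. Let $u_0=g_f/p_f$ and $u_{j+1}(F)=\sum_x\pi_x(F)u_j(F+x)$, so that $u_j$ is defined for $|F|\le T-j$. Put $\hat w_F(e)=w_F(e,f)+1/(\delta m_1)$. Let $L_j$ be the maximum of $|\nabla_eu_j(F)|/\hat w_F(e)$ over $|F|<T-j$ and admissible $e$. Then $L_0\le1$. Because $\sum_x\nabla_e\pi_x=0$, for $|F|<T-j-1$ we have
\begin{equation}\label{eq:grad}
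\nabla_eu_{j+1}(F)=\sum_x\pi_x(F+e)\nabla_eu_j(F+x)+\sum_x\nabla_e\pi_x(F)\,\nabla_xu_j(F).
\end{equation}

In the first sum, $\hat w_{F+x}(e)$ exceeds $\hat w_F(e)$ for at most four pairs $x$, and by at most $m_\infty^{-2}$. Each of these pairs has probability $O(m_\infty^2/R^2)$. Since $\hat w_F(e)\ge1/R$, the first sum is at most $(1+C/R)L_j\hat w_F(e)$ in absolute value.

For the second sum, \eqref{eq:dq} and $|\nabla_e\pi_e|\le2/R$ give
\[
\sum_x|\nabla_e\pi_x|\,\hat w_F(x)\le\frac CR\Big(\hat w_F(e)+\sum_x\pi_x\hat w_F(x)+\sum_{v\in e}\sum_{l\ne v}\frac{r_l}R\,\hat w_F(vl)\Big).
\]
The middle term in the bracket is at most $C/(\delta m_1)$, by \eqref{eq:wsum}. For $v\in e$, the definition of $w_F$ gives
\[
\sum_{l\ne v}\frac{r_l}R\,\hat w_F(vl)\le\one\{v\in f\}\Big(\frac{m_\infty}R+\frac1{d_v}\Big)+\frac{\one\{v\in N_F(f)\}}{m_\infty^2}+\frac C{\delta m_1}\le C\hat w_F(e).
\]
Since $R\ge\delta m_1+2j$ in \eqref{eq:grad}, we conclude that $L_{j+1}\le(1+C/(\delta m_1+2j))L_j$. Hence $L_j\le C\delta^{-C}$ for all $j$.

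The martingale $p_fu_{s-j}(F_j)$, $0\le j\le s$, runs from $\Exp\,g_f(F_s)$ to $g_f(F_s)$. Its increment when $e$ is added to $F=F_j$ is $p_f(\nabla_eu-\sum_x\pi_x\nabla_xu)(F)$ with $u=u_{s-j-1}$. This is at most $C\delta^{-C}p_fw_F(e,f)$ in absolute value, so Lemma~\ref{lem:mart}(b) applies.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\paragraph{\bf Upper bound.}
We prove Theorem~\ref{thm:finite}(a). Since $\Pi H=H$, it suffices to show that $H\preceq\kappa H^*$.

\medskip\noindent{\bf 1.}
We first damp the martingales $M_e$ where their rates are too high. For $e=ij$ put
\[
\gamma_e(F)=\frac1{(\hat r_i\vee1)(\hat r_j\vee1)},\qquad Y_e=\int_0^1\gamma_e(F(t-))\,dM_e(t).
\]
By \eqref{eq:rate}, for $|F|<T$ we have $\gamma_e\nu_e=h_e+g_e$, where
\[
h_e=p_e(\hat r_i\wedge1)(\hat r_j\wedge1)\one\{e\notin F\},\qquad g_e=h_e(\xi_e-1),
\]
and both vanish when $e$ is not admissible. In particular, $-(1+\delta)p_e\le Y_e\le1$. Lemma~\ref{lem:round} shows that
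\begin{equation}\label{eq:thetaY}
(\theta_eY_e)_{e\in\cE}\preceq H^*\qquad\text{for all constants }\theta_e\in[0,1-\delta].
\end{equation}
For $|F|<T$ we have $|\nabla_e\hat r_v|\le\one\{v\in e\}/(\delta d_v)+2/(\delta^2m_1)$, and so $|\nabla_eh_f|\le C\delta^{-2}p_fw_F(e,f)$. Together with \eqref{eq:xi} and \eqref{eq:dxi} this gives
\begin{equation}\label{eq:dg}
|\nabla_eg_f(F)|\le C\rho\,\delta^{-3}p_fw_F(e,f).
\end{equation}

\medskip\noindent{\bf 2.}
Let $\omega_s=\Pro(K_1>s)=m\int_0^1\Pro(K_t=s)\,dt$. The sum $\sum_{s<T}\omega_s=\Exp(K_1\wedge T)$ is at least $T-\sqrt m$, so it lies in $[(1-2\delta)m,m]$. Averaging over the Poisson process, we get
\[
\Exp[Y_e\mid A]=\Exp[U_e\mid A]-\sum_{s<T}\frac{\omega_s}m\Exp[g_e(F_s)\mid A],
\]
where
\[
U_e=\sum_{s<T}\omega_s\Big(\gamma_e(F_s)\one\{e_{s+1}=e\}-\frac{h_e(F_s)}m\Big).
\]
The variable $U_e$ depends only on the positions, in the random order, of $e$ and of the other edges at $i$ and at $j$. The graph $A$ has $m$ edges, of which $A_e$ contain both $i$ and $j$, $d_i-A_e$ contain only $i$, and $d_j-A_e$ contain only $j$. Hence $\Exp[U_e\mid A]$ is a function of $A_e\in\{0,1\}$ alone, and is therefore affine in $A_e$. Let $\sigma_e$ be its slope. Since $\Exp Y_e=0$,
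\begin{equation}\label{eq:linear}
\sigma_eH_e=\Exp[Y_e\mid A]+\sum_{s<T}\frac{\omega_s}m\,\Exp\big[g_e(F_s)-\Exp\,g_e(F_s)\,\big|\,A\big].
\end{equation}

\medskip\noindent{\bf 3.}
We bound $\sigma_e$ from below. Put $\mu=d_i(1-s/m)$. Given $A$ and $e_{s+1}=e$, the variable $r_i(F_s)-1$ is hypergeometric, with mean and variance at most $\mu$. As $\hat r_i=r_i/\mu$, the conditional mean of $\hat r_i\vee1$ is at most $1+\mu^{-1/2}+\mu^{-1}\le\exp(2\mu^{-1/2})$. The same argument applies to $j$. By Jensen's inequality,
\[
\Exp[\gamma_e(F_s)\mid A,\ e_{s+1}=e]\ge\exp\big(-4\,[m_0(1-s/m)]^{-1/2}\big).
\]
Note that $\frac1m\sum_{s<m}(1-s/m)^{-1/2}\le2$, that $0\le h_e\le\rho$, and that $U_e\le0$ when $A_e=0$. Applying Jensen's inequality to the sum over $s$, we obtain
\[
\sigma_e\ge(1-2\delta)\eee^{-9/\sqrt{m_0}}-\rho\ge\sigma:=(1-3\delta)\eee^{-9/\sqrt{m_0}}.
\]

\medskip\noindent{\bf 4.}
Multiply \eqref{eq:linear} by $\theta_e=(1-\delta)\sigma/\sigma_e$. Use \eqref{eq:thetaY} for the first term. For the others, apply Lemma~\ref{lem:lip} to $(\theta_fg_f)_f$, using \eqref{eq:dg}. By \eqref{eq:tri},
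\[
(1-\delta)\sigma H\preceq(1+C\rho\,\delta^{-C})H^*.
\]
Take $\delta=\rho^c$ with $c\le1/4$ so small that $\rho\,\delta^{-C}\le\delta$. This is allowed when $\rho$ is small, and it proves Theorem~\ref{thm:finite}(a).\qed

\medskip
\paragraph{\bf Lower bound.}
We prove Theorem~\ref{thm:finite}(b). The vector $u$ in \eqref{eq:Pi} solves $Qu=b$, where $b$ is the vector of row sums of $X$ and
\begin{equation}\label{eq:Q}
Q=D+\frac{\vec d\,\vec d^{\,t}-2D^2}{m_1},\qquad D=\mathrm{diag}(\vec d).
\end{equation}
The inverse of $I+\vec d\,\vec 1^{\,t}/m_1$ is $I-\vec d\,\vec 1^{\,t}/(2m_1)$, which has norm at most $3/2$ on $\ell^1$, while $2D/m_1$ has norm at most $2\rho$. Hence $\|Du\|_1\le2\|b\|_1\le4\|X\|_1$, and so
\begin{equation}\label{eq:Pi1}
\|\Pi X\|_1\le5\|X\|_1.
\end{equation}

Take $\delta=\varepsilon/C_1$, with $C_1$ a large absolute constant. We may assume that $m_0\ge\delta^{-6}$, because otherwise the claim follows from $\Exp\|\Pi H^*\|_1\le5m_1$ and $\Phi(0)\le\Exp\,\Phi(H)$. Put $t_0=1-2\delta$, and let $\beta$ stand for any quantity of the form $C\delta^{-C}\eee^{-c\delta^6m_0}$. Call a random vector \emph{small} if it equals $X'+X''$ with $X'\preceq C\delta H^*$ and $\Exp\|X''\|_1\le m_1\beta$. Conditional expectations of small vectors are small, and so are sums of a bounded number of them.

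\medskip\noindent{\bf 1.}
Call a vertex $v$ \emph{typical} for $F$ if $|\hat r_v-1|\le\delta^2$ and $|F|<T$. Let $\mathcal B_v$ be the event that $v$ is not typical for some $F(t)$ with $t\le t_0$. By Hoeffding's inequality for the hypergeometric law \cite{Hoe},
\[
\Pro\big(|r_v(F_s)-d_v(1-s/m)|>\tfrac12\delta^3d_v\big)\le2\eee^{-\delta^6d_v/2}.
\]
Use this on a grid of $O(\delta^{-3})$ values of $s$ with spacing at most $\delta^3m/2$, and use monotonicity between the grid points. Since also $\Pro(K_{t_0}\ge T)\le\eee^{-c\delta^2m}$, we get $\Pro(\mathcal B_v)\le\beta$.

\medskip\noindent{\bf 2.}
The process $F(t)+q(F(t))=\Exp[A\mid F(t)]$ is a martingale. Hence $H'=\Exp[H\mid F(t_0)]$ satisfies
\begin{equation}\label{eq:rep}
H'_f=M_f(t_0)+\sum_e\int_0^{t_0}\nabla_eq_f(F(t-))\,dM_e(t).
\end{equation}
Also $H'\preceq H$ and $\Pi H'=H'$. Put
\[
\phi(e,f)=\sum_{v\in e\cap f}\frac1{d_v}-\frac2{m_1}.
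\]
For each $e$, the vector $(p_f\phi(e,f))_f$ lies in $\ker\Pi$: take $u_v=\one\{v\in e\}/d_v-1/m_1$ in \eqref{eq:Pi}. Define $a(e,f)$ by
\begin{equation}\label{eq:split}
-\nabla_eq_f=p_f\phi(e,f)+q_f\one\{e=f\}+a(e,f)-p_f\phi(e,f)\one\{f\in F\}.
\end{equation}
In the rest of this step and in Step 3 we show that the integrals of the last three terms are small.

The integral $W_f=\int_0^{t_0}q_f\,dM_f$ lies in $[-4\delta p_f,2\delta^3]$, because $q_f\le2\delta^3$ and $\nu_f\le2\delta^{-2}p_f$. So $W\preceq4\delta H^*$ by Lemma~\ref{lem:round}.

By \eqref{eq:dq}, we always have $|a(e,f)|\le C\delta^{-2}p_fw_F(e,f)$. We claim that
\begin{equation}\label{eq:a}
|a(e,f)|\le C\delta^2p_fw_F(e,f)\qquad\text{if both endpoints of $f=kl$ are typical.}
\end{equation}
If $f\in F$, then $a(e,f)=0$. If $f=e$, then $|a(e,f)|\le2p_f/m_0$. Otherwise $f$ is admissible and
\[
\nabla_e\frac{r_kr_l}R=-\frac{r_l\one\{k\in e\}+r_k\one\{l\in e\}}{R-2}+\frac{2r_kr_l}{R(R-2)}.
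\]
Since $r_v/R=(1+O(\delta^2))d_v/m_1$ for $v\in f$, this equals $-p_f\phi(e,f)+O(\delta^2p_fw_F(e,f))$. Moreover, $\xi_f=1+O(\delta^3)$. By \eqref{eq:dxi} and $r_kr_l/R\le2p_fR/m_1$, the change in $\xi_f$ contributes $O(\delta^3p_fw_F(e,f))$. This proves \eqref{eq:a}.

Split $\sum_e\int_0^{t_0}a(e,f)\,dM_e$ according to whether both endpoints of $f$ are typical for $F(t-)$. The typical part is $\preceq C\delta H^*$, by Lemma~\ref{lem:mart}(b). By Lemma~\ref{lem:mart}(a), the other part is at most $C\delta^{-3}p_f\one_{\mathcal B_k\cup\mathcal B_l}$ in absolute value. As $\sum_fp_f\le m_1$, the sum of the two parts is small.

\medskip\noindent{\bf 3.}
It remains to treat
\[
V_f(t)=-p_f\sum_e\int_0^t\one\{f\in F(s-)\}\,\phi(e,f)\,dM_e(s).
\]
Here the coefficients are not small relative to $p_fw_F(e,f)$, but they vanish for most $f$. Let $\zeta_f(t)=\sum_e\phi(e,f)M_e(t)$, whose jumps are at most $2/m_0$ in size. For a graph $z$, let $\tau^z_f$ be the first time at which $|\zeta_f|\ge\delta$, or $\deg_{z\cap F(t)}(v)>\delta^3d_v$ for some $v\in f$. Put
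\[
V^z_f=\one\{f\in z^\circ\}\,V_f(t_0\wedge\tau^z_f)/p_f^\circ.
\]
Since $-V_f/p_f$ is an increment of $\zeta_f$, we have $|V^z_f|\le3\delta$. The coefficients of $V^z$ are bounded by $|\phi(e,f)|\le2w_F(e,f)$. At any time, the pairs $f$ with a non-zero coefficient form a graph with degrees at most $\delta^3d_v$. The sum over $f$ of the absolute coefficients is therefore at most $3\delta^3$. By Lemma~\ref{lem:mart}(a), $V^z$ is $C\delta$-subgaussian, and Lemma~\ref{lem:mix} gives
\[
\bar V:=\sum_z\Pro(Z=z)V^z\preceq C\delta H^*.
\]

Next we bound the effect of stopping. Lemma~\ref{lem:mart}(a), applied to the single coordinate $\zeta_f/2$ stopped when $|\zeta_f|\ge\delta$, shows that this level is reached with probability at most $2\eee^{-c\delta^3m_0}$. Given $f\in Z$, the degree of $v\in f$ in $Z\cap A$ is stochastically at most $1+\mathrm{Bin}(d_v,2\delta^4)$. It exceeds $\delta^3d_v$ with probability at most $\eee^{-c\delta^3m_0}$. Since $|V_f(t)|\le Cp_f/\delta$ for all $t$, \eqref{eq:pcirc} gives $\Exp|V_f(t_0)-\bar V_f|\le p_f\beta$. So $V(t_0)$ is small. By \eqref{eq:rep} and \eqref{eq:split},
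\begin{equation}\label{eq:first}
M(t_0)=H'+(\text{an element of }\ker\Pi)+(\text{a small vector}).
\end{equation}

\medskip\noindent{\bf 4.}
We now extract independent edges from $M$. Realise $F(\cdot)$ from independent Poisson point processes $\mathcal P_e$ of unit intensity on $[0,\infty)^2$: the pair $e$ is added at time $t$ when $\mathcal P_e$ has a point $(t,y)$ with $y\le\nu_e(F(t-))$. Put $p_e^\pm=(1\pm3\delta^2)p_e$. If $e=ij\notin F$ has typical endpoints, then $p_e^-\le\nu_e\le p_e^+$, by \eqref{eq:rate}.

Call a point of $\mathcal P_e$ \emph{low} if $y\le p_e^-$, and let $\cG$ be generated by all the low points. Let $\tau_e$ be the time of the first low point of $\mathcal P_e$, and put
\[
J_e(t)=\one\{\tau_e\le t\}-p_e^-(t\wedge\tau_e).
\]
Let $\tau'_e$ be the time of the first point of $\mathcal P_e$ with $p_e^-<y\le\nu_e(F(t-))\wedge p_e^+$.

The variable $M_e(t_0)$ is the integral of $\one\{t\le t_0,\ y\le\nu_e(F(t-))\}$ against the compensated process $\mathcal P_e$. The part with $y>p_e^-$ has conditional mean zero given $\cG$, since the other points are independent of the low ones. On $y\le p_e^-$, the integrand equals $\one\{t\le t_0\wedge\tau_e\wedge\tau'_e\}$ as long as $i$ and $j$ have stayed typical. Both integrands are predictable. The part with $y\le p_e^-$ therefore differs from $\int_0^{t_0}\one\{t\le\tau_e'\}\,dJ_e(t)$ by at most $2p_e\Pro(\mathcal B_i\cup\mathcal B_j)$ in $L^1$. Integrating out the points that are not low, we obtain
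\[
\Exp\big|J_e(t_0)-J'_e-\Exp[M_e(t_0)\mid\cG]\big|\le p_e\beta,\qquad J'_e=\int_0^{t_0}\Pro(\tau'_e<t\mid\cG)\,dJ_e(t).
\]
The last integrand depends only on the low points before time $t$, and is at most $p_e^+-p_e^-=6\delta^2p_e$. Thus $|J'_e|\le6\delta^2p_e$, and $J'\preceq6\delta^2H^*$ by Lemma~\ref{lem:round}. It follows that $J(t_0)-\Exp[M(t_0)\mid\cG]$ is small. Combining this with \eqref{eq:first} and \eqref{eq:Pi1}, we get
\begin{equation}\label{eq:second}
\Pi J(t_0)=X_1+X_2+X_3,\qquad X_1\preceq H,\quad X_2\preceq C_2\delta\,\Pi H^*,\quad\Exp\|X_3\|_1\le m_1\beta,
\end{equation}
where $C_2$ is an absolute constant that does not depend on $C_1$.

\medskip\noindent{\bf 5.}
The variables $J_e(t_0)$ are independent and centred. Put $\theta=(1-3\delta^2)t_0$. Then $J_e(t_0)=-\theta p_e$ outside the event $\{\tau_e\le t_0\}$, which has probability at most $p_e$. Using extra randomness, enlarge these events independently to events of probability exactly $p_e$, with indicators $B_e$. Then $\Exp[J(t_0)\mid B]=\theta(B-p)$, and so $\theta H^*\preceq J(t_0)$.

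Put $\alpha=1-C_2\delta/\theta\in(0,1)$. By \eqref{eq:second} and convexity,
\begin{align*}
\Exp\,\Phi(\alpha\theta\,\Pi H^*)&\le\Exp\,\Phi(\alpha\,\Pi J(t_0))\\
&\le\alpha\,\Exp\,\Phi(H)+(1-\alpha)\,\Exp\,\Phi\Big(\frac{\alpha C_2\delta}{1-\alpha}\,\Pi H^*\Big)+\alpha Lm_1\beta.
\end{align*}
Since $C_2\delta/(1-\alpha)=\theta$, the middle term can be moved to the left. This leaves
\[
\Exp\,\Phi(\alpha\theta\,\Pi H^*)\le\Exp\,\Phi(H)+Lm_1\beta.
\]
For $C_1$ large we have $\alpha\theta\ge1-\varepsilon$, which proves Theorem~\ref{thm:finite}(b).\qed

\medskip
\paragraph{\bf Asymptotics.}
We prove Theorem~\ref{thm:main}. For \eqref{eq:main}, take $\varepsilon_n=C(\rho^c+m_0^{-1/20})$ in Theorem~\ref{thm:finite}, with $c\le1/4$.

The upper bound in \eqref{eq:norms} follows from Theorem~\ref{thm:finite}(a). For the lower bound we may normalise so that $\Exp\|\Pi H^*\|=1$. By Jensen's inequality, $1\ge\Exp|H^*_e|\,\|\Pi e\|\ge\|\Pi e\|/m_1$, where $e$ is viewed as a unit vector. Hence $X\mapsto\|\Pi X\|$ is $n^2$-Lipschitz, and $\|H\|$ and $\|\Pi H^*\|$ are at most $n^4$. Let $\psi(t)=t^\ell$ on $[0,n^4]$, continued along its tangent line. Apply Theorem~\ref{thm:finite}(b) to $\Phi(X)=\psi(\|\Pi X\|)$ with $\varepsilon$ fixed. The additive error is $n^{O(1)}\eee^{-c\varepsilon^6m_0}=o(1)$, while $\Exp\|\Pi H^*\|^\ell\ge1$. Letting $\varepsilon\downarrow0$ gives \eqref{eq:norms}.\qed

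\medskip
Formula \eqref{eq:var} follows from \eqref{eq:norms} with $\ell=2$. Indeed, $\Exp\langle a,\Pi H^*\rangle^2=\sum_ep_e(1-p_e)(\Pi^ta)_e^2$, and $\Pi^t$ is the orthogonal projection in $\ell^2(p)$ whose kernel consists of the vectors $(u_i+u_j)_{ij}$.

\medskip
\paragraph{\bf Sharpness.}
We prove Proposition~\ref{prop:sharp}. Here $p_e=d/n$, $\Exp A_e=d/(n-1)$, and $\Pi$ is a Euclidean projection.

(a) Let $\Phi(X)=\max_G\langle G-\Exp A,X\rangle$, where $G$ runs over the $d$-regular graphs. Then $\Phi(\Pi X)=\Phi(X)$ and $\Phi(H)\ge\|H\|_2^2=m(1-d/(n-1))$. Every such $G$ has $|G\cap A^*|\le\frac12\sum_v\min(d,\deg_{A^*}(v))$. The binomial variable $\deg_{A^*}(v)$ has mean at most $d$ and mean absolute deviation of order $\sqrt d$. Hence $\Exp\,\Phi(H^*)\le m(1-d/n-c'd^{-1/2})$ for an absolute constant $c'>0$. As $\Phi$ is positively homogeneous and $d/(n-1)-d/n\le2\rho^2/d$, the claim follows.

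(b) We have $\|H\|\le2d$. Let $\Delta^*$ be the largest degree of $A^*$. Since $\Pi p=0$, we have $\Pi H^*=\Pi A^*$, and by \eqref{eq:Q} this matrix differs from $A^*$ by $O(\Delta^*/n)$ in each entry. Its rows sum to zero, so $\|\Pi H^*\|\ge2\Delta^*(1-O(\Delta^*/n))$. When $d=O(\log n)$, there is a $\gamma>0$ such that $(1+\gamma)d\le\Delta^*=O(\log n)$ with high probability. Hence \eqref{eq:norms} fails.\qed

\medskip
\paragraph{\bf Largest eigenvalue.}
We prove Corollary~\ref{cor:shift}. Put $\lambda=m_2/m_1$ and $v=\vec d/\sqrt{m_2}$, and let $\|\cdot\|$ be the operator norm. By \eqref{eq:xi} with $F=\emptyset$, both $\Exp A$ and $p$ are within $O(\rho\lambda)=o(1)$ of $\lambda vv^t$ in this norm. For every symmetric $X$,
\[
\lambda_1(\lambda vv^t+X)=\lambda+v^tXv+\frac{\|Xv\|_2^2-(v^tXv)^2}\lambda+O\Big(\frac{\|X\|^3}{\lambda^2}\Big).
\]
This follows from the Schur complement formula when $\|X\|\le\lambda/4$, and is trivial otherwise. The entries of $H^*$ are bounded by $1$ and their variances sum to at most $m_\infty$ in each row. By \cite{BvH}, therefore, $\Pro(\|H^*\|\ge C\sqrt{m_\infty}+t)\le n\,\eee^{-t^2/C}$ for $t\ge0$. Together with Theorem~\ref{thm:finite}(a), this gives $\Exp\|X\|^3=O(m_\infty^{3/2})$ for $X=H$ and for $X=H^*$. Similarly, $\Exp(v^tXv)^2=O(\rho)$. In both ensembles the expected largest eigenvalue is thus
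\[
\lambda+\lambda^{-1}\Exp\|Xv\|_2^2+o(1).
\]

A direct computation gives $\Exp\|H^*v\|_2^2=(1+O(\rho))m_3/m_2$. For $H$, apply \eqref{eq:var} to the linear form $(Hv)_i$. The minimum there equals $\sum_{j\ne i}p_{ij}v_j^2-b^tQ^{-1}b$, where $b_j=p_{ij}v_j$ for $j\ne i$ and $b_i=\sum_{j\ne i}b_j=(1+O(\rho))d_i\sqrt{m_2}/m_1$. By \eqref{eq:Q},
\begin{align*}
b^tQ^{-1}b&=(1+O(\rho))\Big(\sum_k\frac{b_k^2}{d_k}-\frac{(\sum_kb_k)^2}{2m_1}\Big)\\
&=(1+O(\rho))\frac{d_im_2}{m_1^2}+O(\rho)\sum_{j\ne i}p_{ij}v_j^2.
\end{align*}
Summing over $i$, we find $\Exp\|Hv\|_2^2=m_3/m_2-\lambda+o(m_\infty)$. The projection therefore lowers $\Exp\|Xv\|_2^2$ by $\lambda+o(\lambda)$, and division by $\lambda$ gives the shift by $1$.\qed

\end{document}
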